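\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof}: \ }
\newcommand{\eop}{\hspace*{\fill}$\bigtriangledown$\par\medskip}
\newtheorem{thrm}{\bf Theorem}
\newtheorem{rmrk}{\bf Remark}
\newtheorem{ex}{\bf Example}
\newtheorem{defi}{\bf Definition}
\newtheorem{prpstn}{\bf Proposition}
\newtheorem{lemme}{\bf Lemma}
\newenvironment{theorem}{\begin{thrm}\rm}{\end{thrm}}
\newenvironment{remark}{\begin{rmrk}\rm}{\end{rmrk}}
\newenvironment{definition}{\begin{defi}\rm}{\end{defi}}
\newenvironment{proposition}{\begin{prpstn}\rm}{\end{prpstn}}
\newenvironment{lemma}{\begin{lemme}\rm}{\end{lemme}}
\newenvironment{example}{\begin{ex}\rm}{\end{ex}}

\begin{document}
\title{The Exact Reaction Radius for Collision Free Navigation of Agile Agents among Speed-Limited, Non-Interacting Obstacles}
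\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper asks how close non-interacting obstacles may come before a group of non-communicating agents has to react. The agents are balls of diameter $D$ in $d\ge2$ dimensions, with double-integrator dynamics and no preset acceleration limit. They measure all positions exactly, start at least a distance $r$ from everyone else, and have private plans that keep a positive gap between them. The obstacles are balls of the same size that move arbitrarily at bounded speed, with at most $m$ of them in any ball of a certain fixed radius. We require that an agent follow its plan unless an obstacle, another agent, or another plan comes within $r$ of it. We prove that collisions can then be avoided for all time if and only if $r>D/\sin\theta$, where $\theta$ is the angular radius of the best covering of the sphere by $m$ equal caps, truncated at $\pi/2$. In the plane, with $m\ge2$, the threshold is $D/\sin(\pi/m)$. The controller is allowed one small initial move to identify the obstacles. Its detours and corrective accelerations have bounds that are large, but independent of the total number of agents and obstacles. We also show that no continuous controller avoids two such obstacles from all collision-free initial positions.
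\end{abstract}

\section{Introduction}
\noindent
Consider a fleet of robots or automated vehicles that shares an open space with agents outside its control. The fleet members run a common algorithm and respond to what they observe, but exchange no messages. We call them {\em interacting}. The other agents may be inattentive, broken down, or hostile. We call them non-interacting or, for short, {\em pursuers}, whatever their intent. When space is scarce, a fleet member should carry on with its task until somebody is actually close. If it waits too long, however, several pursuers may leave it no way out, and the way out may also be blocked by the rest of the fleet. The question is how long it can afford to wait.

Reciprocal velocity obstacles \cite{orca}, buffered Voronoi cells \cite{zhou}, and reciprocal Control Barrier Function (CBF) policies \cite{wang} divide the avoidance task between the two members of each pair. Their guarantees need both to do their part. Santillo and Jankovic \cite{pcca} removed this need for two agents with the Predictor-Corrector for Collision Avoidance (PCCA). They showed that, on a finite time interval, a radius margin of the order of the sampling time protects the host even from a non-interacting target. They also expressed the belief that their guarantees might extend to more agents. The quadratic program (QP) behind PCCA was shown in \cite{js} to be feasible for any number of agents, with enough freedom left for one of them to be non-interacting.

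Several adversarial agents are allowed in the CBF framework of \cite{usevitch}, where their identities are known and safety is guaranteed as long as a certain set of safe inputs is nonempty. The design in \cite{peng} handles uncontrollable agents with observers that run over a communication graph. These results give conditions for a controller to be safe. They do not determine how many non-interacting agents a given margin can accommodate.

The pursuit-evasion literature comes closer to this question for a single evader. Chernous'ko \cite{chernousko} showed that a point evader can avoid exact capture by any finite number of slower pursuers while staying near a given straight line. Encirclement of a faster evader has been analyzed through the angles that the pursuers block \cite{ramana,fang}. Our lower bound uses this idea, along with caging as known in robotic manipulation \cite{rimon}. For static scenes, removing balls one at a time and parking them at a distance are classical techniques \cite{dawson,coins}, and separation assumptions are known to make motion planning for many discs tractable \cite{adler}. We use these ideas as well. The local bound on the number of pursuers is modeled on the one used in resilient consensus \cite{leblanc}.

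In this paper, we show that the cage around a single agent is the only obstruction, however large the fleet. The setting is that of \cite{pcca}, in that the agents are double integrators without input limits and observe all the others exactly. We assume that the pursuers have bounded speed, that at most $m$ of them are in any ball of a fixed radius $L$, and that the agents start well apart. We also assume that the baseline motions (``plans'') of the interacting agents do not conflict with each other. Roughly, a controller has {\em reaction radius} $r$ if an agent stays on its plan whenever nobody else, and no other plan, is within $r$ of it. The results are as follows:
\begin{enumerate}
\item A collision-free controller with reaction radius $r$ exists if and only if $r>r^*(m)$, where $r^*(m)$ is given by an optimal covering of the sphere. In the plane, for agents of radius $r_0$ and $m\ge2$, $r^*(m)=2r_0/\sin(\pi/m)$. Thus, an arbitrarily small margin suffices against two pursuers, but not against three.
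\item The controller needs no messages. It identifies the pursuers with one small move at the start, and keeps every interacting agent within $L$ of its plan. The radius $L$, the sampling time, and the bound on the corrective acceleration are independent of the total number of agents of either kind.
\item When $m$ exceeds the dimension, the corrective acceleration grows as $(r-r^*)^{-2}$ near the threshold, and no controller has a lower order of growth.
\item A controller that is continuous in its measurements cannot avoid two pursuers from all collision-free initial positions. In particular, the PCCA guarantee against one non-interacting agent does not extend to two, for any margin or sampling time.
\end{enumerate}
The controller is meant to establish the limit. Its constants grow exponentially with $m$, and it is not proposed for use as it stands.

Section \ref{sec:static} introduces the covering angle and proves three facts about static configurations. The model, the controller, and the main results are given in Section \ref{sec:agents}. Section \ref{sec:examples} evaluates the threshold and treats pursuers that must avoid each other.\\

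\noindent
{\bf Notation:} $B(c,b)$ is the closed ball in $\R^d$, $d\ge2$, with center $c$ and radius $b$. The angle between two nonzero vectors is $\angle(\cdot,\cdot)$, and $e_1$ is the first coordinate vector. The agent diameter is $D=2r_0$.

\section{Covering Angle and Static Configurations}\label{sec:static}
\noindent
We begin by recalling the covering problem on the sphere (see \cite{fejes}).

\begin{definition} ({\em Covering angle}) \ For an integer $m\ge1$, let
\beq \theta=\min\Big\{\frac{\pi}{2},\ \min_{q_1,\ldots,q_m}\max_{e}\min_{j}\angle(e,q_j)\Big\} \label{theta}\eeq
where $e$ and the $q_j$ range over unit vectors in $\R^d$, and let
\beq r^*=r^*(m)=D/\sin\theta \label{rstar}\eeq
\end{definition}

By definition, for any $m$ or fewer directions there is a direction that makes an angle of at least $\theta$ with each of them. Any $d$ unit vectors lie in a closed hemisphere, so $\theta=\pi/2$ for $m\le d$. For $m>d$, the regular simplex shows that $\theta<\pi/2$. In that case there are $q_1,\ldots,q_m$ such that every direction is within the angle $\theta$ of one of them. For $d=2$ and $m\ge2$, $\theta=\pi/m$.

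In the rest of this section, a configuration is a finite collection of points, each either {\em movable} or {\em fixed}. Its {\em clearance} is the least distance between two points of which at least one is movable. We fix numbers with
\beq 0<D'\le s_0<s\le\rho,\qquad \rho\sin\theta\ge D' \label{order}\eeq
and define
\beq \ell=\frac{s^2}{2\sqrt{s^2-s_0^2}},\qquad \Lambda=\frac{2\ell}{\sin\theta} \label{Lambda}\eeq
Note that $\Lambda\ge s$. Also, $\ell\ge s_0$ because $s^2\ge 2s_0\sqrt{s^2-s_0^2}$.

\begin{definition} ({\em Loose configuration}) \ A configuration is loose if its movable points are at least $s$ apart, and each of them is either at least $\rho$ from all the other points or farther than $\Lambda$ from all the fixed points.
\end{definition}

A loose configuration has clearance at least $s$, and remains loose if points are deleted. The first lemma explains why the threshold does not depend on the size of the fleet: only the fixed points count toward $m$.

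\begin{lemma}\label{lem:exit} Consider a loose configuration with at most $m$ fixed points and at least one movable point. Some movable point can go to infinity, with all the others at rest and with clearance at least $D'$, along a segment of length at most $\Lambda/2$ followed by a ray.
\end{lemma}

\pf Take any movable point $x$. Choose a unit vector $e$ that makes an angle of at least $\theta$ with the direction from $x$ to each fixed point, and let $C=\{y\ne0:\angle(y,e)<\theta\}$. Then $x+C$ contains no fixed point. Since $\theta\le\pi/2$, the cone $C$ is convex and $e^Ty>0$ on $C$.

Let $z$ maximize $e^Tz$ among the movable points in $\{x\}\cup(x+C)$. Because $z+C\subset x+C$, the cone $z+C$ contains no point of either kind. Thus $\angle(q-z,e)\ge\theta$ for every other point $q$, and the law of cosines gives
\beq \|z+te-q\|\ge\max\{t,\|q-z\|\}\sin\theta,\quad t\ge0 \label{cone}\eeq

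\noindent
Case A ($z$ is at least $\rho$ from all the other points): \ By (\ref{cone}) and (\ref{order}), $z$ can leave along the ray $z+te$.

\noindent
Case B ($z$ is farther than $\Lambda$ from all the fixed points): \ Let $w=z+\frac{\Lambda}{2}e$. By (\ref{cone}), the ray $w+te$, $t\ge0$, stays at least $\ell\ge D'$ from every point other than $z$, and clearly from $z$ as well. Let $z'$ be a point of the configuration nearest to $w$, and let $t'=\|w-z'\|$. Then $\ell\le t'\le\Lambda/2$. Hence $\|z'-z\|\le\Lambda$, so $z'$ is movable.

We move $z'$ straight to $w$ and then along the ray. Let $e'=(w-z')/t'$. For any point $q\ne z'$, the inequality $\|q-w\|\ge t'$ means that $2(q-z')^Te'\le\|q-z'\|^2/t'$. For $0\le t\le t'$ we obtain
\begin{align*}
\|z'+te'-q\|^2&\ge t^2+\|q-z'\|^2(1-t/t')\\
&\ge t^2+s^2-s^2t/\ell\\
&\ge s^2-s^4/(4\ell^2)=s_0^2
\end{align*}
so the segment also has clearance at least $D'$. \eop

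\begin{lemma}\label{lem:rearrange} Let $b\ge\Lambda+s$. Consider two loose configurations in $B(c,b)$ with the same fixed points, at most $m$ in number, and with movable points $x_i$ and $x_i'$ indexed by the same set. Each $x_i$ can be brought to $x_i'$ by a sequence of straight moves of single points that stay in $B(c,16b)$ and keep the clearance at least $D'$. At most $20(3b/s)^{d+1}$ moves are needed in total.
\end{lemma}

\pf Assign to point $i$ the parking spot
\[ \pi_i=c+10be_1+5(x_i-c) \]
The spots are at least $5s$ apart, and their distances from $c$ lie in $[5b,15b]$. Since $b\ge2s$, the balls $B(c,2b)$ and $B(\pi_j,2s)$ are pairwise disjoint and lie in $B(c,16b)$.

Apply Lemma \ref{lem:exit} to the points that are still in $B(c,b)$. In at most two moves, some point $i$ reaches the boundary of $B(c,2b)$. From there, follow the straight segment to $\pi_i$, whose length is at most $17b$. Where the segment crosses $B(c,2b)$ or a ball $B(\pi_j,2s)$ with $j\ne i$, replace the crossing by a shortest arc on the boundary of that ball. The resulting route is shorter than $27b$. It stays at least $2s$ from $B(c,b)$ and from all the other spots.

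Cut the route into at most $27b/s+1$ pieces of length at most $s$, and replace each piece by its chord. This costs at most $s/2$ in clearance. Point $i$ is thus parked in at most $30b/s$ moves. The points left in $B(c,b)$ form a loose configuration, so we can repeat until all the movable points are parked.

Comparing volumes shows that there are at most $(3b/s)^d$ movable points. The second configuration can be parked on the same spots in the same way. Reversing that second sequence of moves completes the rearrangement. \eop

The last lemma makes room for the parking spots by slightly compressing the surroundings. Its first part is a standard ball-merging argument.

\begin{lemma}\label{lem:push} Let $0<\varepsilon<1$, $K=17/\varepsilon$, and $a>0$. Suppose no ball of radius $a(2K+1)^m$ contains more than $m$ fixed points.
\begin{enumerate}
\item There are balls $B_n=B(c_n,b_n)$, centered at fixed points and with $a\le b_n\le a(2K+1)^{m-1}$, such that the {\em zones} $Z_n=B(c_n,Kb_n)$ are pairwise disjoint and, for every fixed point $p$, $B(p,a)$ lies in some $B_n$.
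\item For $\lambda\in[0,1]$, let $\Phi_\lambda$ be the identity outside the zones, and let it move $y\in Z_n$ radially away from $c_n$ by the distance $\lambda(17b_n-\varepsilon\|y-c_n\|)$, using the direction $e_1$ if $y=c_n$. Then $\Phi_\lambda$ maps each zone into itself and, for all $y$, $y'$, and $n$,
\begin{align}
\|\Phi_1(y)-c_n\|&\ge17b_n \label{hole}\\
\|\Phi_\lambda(y)-\Phi_\lambda(y')\|&\ge(1-\varepsilon)^2\|y-y'\| \label{colip}
\end{align}
\end{enumerate}
\end{lemma}

\pf {\bf Part 1} -- Start with the balls $B(p,a)$, each assigned its own center. If $B(c,b)$ and $B(c',b')$ with $b\ge b'$ have intersecting zones, replace them by $B(c,(2K+1)b)$. This ball contains both, and we assign to it the points of both.

We claim that a ball with $k$ assigned points has radius at most $a(2K+1)^{k-1}$, and that $k\le m$. A merger preserves the first property. The merged ball has radius at most $a(2K+1)^m$, so it contains at most $m$ fixed points, which gives the second. Each merger lowers the number of balls, so the process stops.

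\noindent
{\bf Part 2} -- Consider first a single zone. The map changes the distance $t$ from its center to
\[ G(t)=t+\lambda\max\{0,17b_n-\varepsilon t\} \]
We have $G(t)\ge t$ and $G(Kb_n)=Kb_n$, and the slope of $G$ is at least $1-\varepsilon$. For $\lambda=1$, $G(0)=17b_n$. This gives invariance of the zone and, because the zones are disjoint, (\ref{hole}). For unit vectors $e,e'$,
\[ \|te-t'e'\|^2=(t-t')^2+tt'\|e-e'\|^2 \]
Hence the map of a single zone multiplies every distance by at least $1-\varepsilon$. On any two points, $\Phi_\lambda$ acts as a composition of at most two such maps, which proves (\ref{colip}). \eop

\section{Navigation among Non-Interacting Agents}\label{sec:agents}
\noindent
We now turn to the dynamic problem. Each of the $N_a$ agents is a ball of radius $r_0$ with center $X_i\in\R^d$. Two agents collide if their centers are closer than $D$. As in \cite{pcca}, an interacting agent is a double integrator with a private baseline control $u_{0i}$. We call the motion that this control would produce the agent's {\em plan} $Y_i$:
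\beq \ddot X_i=u_i,\qquad \ddot Y_i=u_{0i} \label{model}\eeq
The plan starts with the same position and velocity as the agent, and it may be generated on line. The remaining agents are pursuers, for which we set $Y_j=X_j$. They may act together, know the algorithm, and overlap each other.

At common sampling instants, each interacting agent measures the exact positions of all the agents, with common labels and coordinates. It is not told which of them are pursuers. Given $V$, $r$, $r_1$, $m$, and $L$, we assume the following:
\begin{itemize}
\item[A1.] Every $Y_i$ is Lipschitz in time with constant $V>0$.
\item[A2.] The plans of the interacting agents stay at least $r_1>D$ apart.
\item[A3.] At $t=0$, each interacting agent is at least $r$ from every other agent.
\item[A4.] No ball of radius $L$ ever contains the centers of more than $m$ pursuers.
\end{itemize}
The plans need not avoid the pursuers, and the gap $r_1-D$ may be arbitrarily small. Assumption A4 holds for every $L$ if there are at most $m$ pursuers in total. It also allows their total number to grow with the area.

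\begin{definition}\label{def:react} ({\em Reaction radius}) \ For $\tau>0$, call $[k\tau,(k+1)\tau]$ the $k$-th frame. The plan of agent $i$ is $r$-clear in a frame if, throughout that frame,
\[ \|Y_i-X_j\|\ge r \ \ {\rm and}\ \ \|Y_i-Y_j\|\ge r\quad \forall j\ne i \]
A controller has reaction radius $r$ if there is a $\tau>0$ such that each interacting agent satisfies $X_i=Y_i$ in every frame $k\ge1$ in which its plan is $r$-clear.
\end{definition}

The difference $r-D$ measures how much larger than their true size the controller treats the other agents. Frame 0 is exempt so that the agents can find out who is interacting.

Let $r>r^*$. We may take $r_1\le r$, because A2 remains true if $r_1$ is reduced. With $g=r_1-D$, define $s_0$, $s$, and $\varepsilon\in(0,1)$ by
\beq s_0=D+\tfrac{g}{4},\quad s=D+\tfrac{g}{2},\quad (1-\varepsilon)^2r_1=D+\tfrac{3g}{4} \label{par1}\eeq
With $\Lambda$ from (\ref{Lambda}) and $K=17/\varepsilon$, let
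\beq \begin{array}{l} L_1=(\Lambda+s)(2K+1)^m,\quad L=3L_1(2K+1)^m\\[1.5mm]
J=2+\lceil20(3L/s)^{d+1}\rceil \end{array} \label{par2}\eeq
These constants depend only on $d$, $m$, $D$, and $r_1$. The remaining ones are
\beq \begin{array}{l} \sigma=\frac{1}{12}\min\{g,\ r\sin\theta-D\},\quad D'=D+3\sigma\\[1.5mm]
\rho=\frac12(r+r^*),\quad \tau=\sigma/V,\quad \Delta t=\tau/(2J) \end{array} \label{par3}\eeq
where $\Delta t$ is the sampling time. Direct substitution gives (\ref{order}) and
\beq \rho+6\sigma\le r,\qquad s+3\sigma\le(1-\varepsilon)^2r_1 \label{slack}\eeq
By A1, a plan or a pursuer travels at most $\sigma$ in one frame.

The control has the form $u_i=u_{0i}+\ddot\delta_i$ with $\delta_i(0)=\dot\delta_i(0)=0$, so that $X_i=Y_i+\delta_i$. The offset $\delta_i$ is changed by {\em moves}. A move by a vector $z$ applies $\ddot\delta_i=z/\Delta t^2$ for one sample and $\ddot\delta_i=-z/\Delta t^2$ for the next. It changes $\delta_i$ by $z$ along a straight line, from rest to rest, with a time profile that does not depend on $z$. A frame has room for $J$ moves.

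In frame 0, every interacting agent moves by $\sigma e_1$ and then by $-\sigma e_1$. The first move lasts $2\Delta t$, during which a plan or a pursuer travels at most $\sigma/J<\sigma/2$. The interacting agents are therefore exactly those whose position has changed by more than $\sigma/2$ at time $2\Delta t$.

At the start of frame $k\ge1$, each interacting agent measures the positions $x_i$ of the interacting agents and $p_j$ of the pursuers. It recovers the planned positions as $y_i=x_i-\delta_i(k\tau)$. It then computes moves for everyone, treating the $p_j$ as fixed points, and carries out its own. Computing for all and acting for one is the principle of PCCA. Here, however, all the agents have the same data. They resolve every choice by the same rule, so they agree on all the offsets.\\

\noindent
{\bf Push-and-Rearrange Controller} (frame $k\ge1$):
\begin{enumerate}
\item {\em Targets.} Let $\Phi_\lambda$ be given by Lemma \ref{lem:push} with $a=\Lambda+s$. Let $S$ be the smallest set of interacting agents that contains $i$ whenever $y_i$ is closer than $\rho+2\sigma$ to a pursuer, to another $y_j$, or to $\Phi_1(y_j)$ for some $j\in S$, $j\ne i$. Set $x_i'=\Phi_1(y_i)$ for $i\in S$, and $x_i'=y_i$ otherwise.
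\item {\em Paths.} Apply Lemma \ref{lem:push} again, with $a=3L_1$, to obtain balls $B_n$, zones $Z_n$, and maps that we denote by $\Psi_\lambda$. Call agent $i$ {\em inner} if $x_i$ lies in some $B_n$, and {\em outer} otherwise. In the first move, every outer agent goes from $x_i$ to $\Psi_1(x_i)$. Next, in all the balls $B_n$ in parallel, the inner agents go from $x_i$ to $x_i'$ by Lemma \ref{lem:rearrange}. In move $J$, the outer agents return.
\item {\em Pruning.} Call agent $i$ {\em displaced} if $x_i\ne y_i$ or $x_i'\ne y_i$. Let $M$ be the smallest set that contains the displaced agents, and contains $i$ whenever the path of some $j\in M$, $j\ne i$, comes closer than $D'$ to $y_i$. The agents in $M$ carry out their moves. The others make none.
\end{enumerate}

\medskip
The main result shows that this construction works for every $r$ above the threshold.

\begin{theorem}\label{thm:main} Let $d\ge2$, $m\ge1$, $r>r^*(m)$, and $D<r_1\le r$, with the constants given by (\ref{par1})--(\ref{par3}). Under A1--A4, for any number of interacting agents and pursuers, the controller is well defined and has the following properties:
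\begin{enumerate}
\item Every interacting agent stays at least $D+\sigma$ from every other agent for all $t\ge0$.
\item The controller has reaction radius $r$. In frame 0, $\|X_i-Y_i\|\le\sigma$.
\item For every interacting agent and all $t\ge0$,
\beq \|X_i-Y_i\|\le L,\qquad \|u_i-u_{0i}\|\le\frac{4J^2LV^2}{\sigma^2} \label{upper}\eeq
Moreover, $X_i(t)=Y_i(t)$ at every $t\ge\tau$ at which no pursuer is within $L$ of $Y_i(t)$.
\end{enumerate}
\end{theorem}

\pf {\bf Part 1} -- In frame 0, the distances in question are at least $r-3\sigma\ge D+\sigma$. For the later frames, we prove by induction that the following holds at the start of frame $k\ge1$:
\begin{itemize}
\item[(H)] The configuration of the $x_i$ and $p_j$ is loose. If $x_i\ne y_i$, then $\|x_i-y_i\|\le L_1$ and $y_i$ is within $L_1+2\sigma$ of a pursuer.
\end{itemize}
For $k=1$, all the offsets are zero, and each interacting agent is at least $r-2\sigma\ge\rho$ from all the others. So (H) holds. Now assume (H) for frame $k$. Assumption A4 justifies both uses of Lemma \ref{lem:push}.

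Consider the targets first. If $i\notin S$, then $x_i'=y_i$ is at least $\rho+2\sigma$ from every pursuer and from every other target, by the definition of $S$. If $i\in S$, then (\ref{hole}) places $x_i'$ at least $16(\Lambda+s)>\Lambda+2\sigma$ from every pursuer. Two targets with indices in $S$ are at least $s+2\sigma$ apart, by A2, (\ref{colip}), and (\ref{slack}). Thus the target configuration is loose, and it remains loose if each of its points is shifted by at most $\sigma$. Furthermore, if $x_i'\ne y_i$, then $y_i$ lies in a zone of $\Phi_1$. This zone is centered at a pursuer and has diameter at most $L_1$, so
\beq \|x_i'-y_i\|\le L_1,\qquad \min_j\|y_i-p_j\|\le L_1 \label{near}\eeq

Next, we check that Step 2 is well defined. If agent $i$ is displaced, (H) and (\ref{near}) place $y_i$, $x_i$, and $x_i'$ within $2L_1+2\sigma\le3L_1$ of one pursuer. All three then lie in the same ball $B_n$. For any other agent the three points coincide. Hence every outer agent has $x_i=x_i'=y_i$, and every inner agent starts and ends in the same ball. Each pursuer lies in some $B_n$, and each $B_n$ holds at most $m$ pursuers because $b_n\le L$. Lemma \ref{lem:rearrange} therefore applies in each ball and needs at most $J-2$ moves.

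We now show that the paths have clearance at least $D'$. During the first move, the outer agents are at $\Psi_\lambda(y_i)$ with a common $\lambda$. By (\ref{colip}) and (\ref{slack}), they stay at least $s$ apart. Let $q\in B_n$ be an inner agent or a pursuer. An outer agent in $Z_n$ starts outside $B_n$ and moves radially away from $c_n$. Its distance to $q$ is initially at least $s$ and does not decrease. Any other outer agent stays outside $Z_n$, at least $16b_n$ from $q$.

During the rearrangement, the agents and pursuers of $B_n$ stay in $B(c_n,16b_n)$ with clearance at least $D'$. By (\ref{hole}) and the disjointness of the zones, everybody else is at least $17b_n$ from $c_n$, and hence at least $b_n\ge s$ from them. The last move is the first one in reverse, with $x'$ in place of $x$.

Pruning preserves the clearance. An agent outside $M$ rests at $y_i=x_i$. By (H), it is at least $s$ from the pursuers and from the other resting agents. By the definition of $M$, it is at least $D'$ from every path that is carried out.

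Finally, let $\gamma_i(t)$ be the position of agent $i$ on its pruned path. Then $\delta_i=\gamma_i-y_i$, and
\beq \|X_i(t)-\gamma_i(t)\|=\|Y_i(t)-y_i\|\le\sigma \label{drift}\eeq
Each pursuer stays within $\sigma$ of $p_j$. The true distances in frame $k$ are therefore at least $D'-2\sigma=D+\sigma$. At the end of the frame, every agent is within $\sigma$ of its place in the target configuration, so the true configuration is loose. The new offsets are $x_i'-y_i$, so (\ref{near}) gives the rest of (H) for frame $k+1$.

\noindent
{\bf Part 2} -- The bound in frame 0 is immediate. In a frame $k\ge1$, an agent outside $M$ has $\delta_i\equiv0$. It remains to show that the plan of an agent $i\in M$ is not $r$-clear. There are three cases.

\noindent
Case A ($x_i'\ne y_i$): \ Then $i\in S$. By the minimality of $S$, $y_i$ is closer than $\rho+2\sigma$ to some $p_j$, $y_j$, or $x_j'$ with $j\ne i$. At the end of the frame, $Y_i$ is therefore closer than $\rho+4\sigma<r$ to $X_j$ or $Y_j$.

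\noindent
Case B ($x_i\ne y_i$): \ Then $k\ge2$, and Case A applied in frame $k-1$. The last instant of that frame belongs to frame $k$.

\noindent
Case C ($i$ is not displaced): \ By the minimality of $M$, $\|\gamma_j(t)-y_i\|<D'$ for some $j\in M$, $j\ne i$, and some $t$ in the frame. By (\ref{drift}), $\|X_j(t)-Y_i(t)\|<D+5\sigma<r$.

\noindent
{\bf Part 3} -- For $i\in M$, the point $y_i$ and the whole path of agent $i$ lie in one zone $Z_n$. (An outer agent in no zone has a constant path, and $\delta_i\equiv0$.) The diameter of the zone is $2Kb_n\le L$. Thus $\|\delta_i\|\le L$, and each move has length at most $L$. This gives $\|\ddot\delta_i\|\le L/\Delta t^2$, which is (\ref{upper}). The same bounds hold in frame 0 because $\sigma\le L$. The center of $Z_n$ is the measured position of a pursuer, and this pursuer stays within $Kb_n+2\sigma<L$ of $Y_i$ throughout the frame. This proves the last claim. \eop

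\begin{remark} Assumption A2 can itself be enforced without messages, for example with the buffered Voronoi cells of \cite{zhou}. Let the plans be at rest in frame 0. In each later frame, agent $i$ picks any $z_i$ with $\|z_i\|\le\sigma/2$ and
\[ e_{ij}^Tz_i\ge-\tfrac12(\|y_i-y_j\|-r_1),\qquad e_{ij}=\frac{y_i-y_j}{\|y_i-y_j\|} \]
for all interacting $j\ne i$. It shifts its plan by $z_i$, accelerating for half of the frame and braking for the other half. The choice $z_i=0$ is always feasible, and the speed is at most $V$. Adding the constraints of $i$ and $j$ gives $e_{ij}^T(Y_i-Y_j)\ge r_1$ throughout the frame. Whether the plans reach their destinations is a separate matter. By (\ref{upper}), the pursuers cannot hold an agent back by more than $L$.
\end{remark}

\medskip
We now show that the threshold cannot be lowered. The argument uses a single interacting agent, the host. It applies even if the host knows who the pursuers are and how they will move.

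\begin{theorem}\label{thm:lower} Let $r\ge D$. Consider a host with the plan $Y\equiv0$, and any controller with reaction radius $r$ that produces continuous velocities. There is a motion of $m$ pursuers, satisfying A1--A4 for every $L$, for which the following holds:
\begin{enumerate}
\item If $r\le r^*(m)$, the host collides with a pursuer.
\item If $r>r^*(m)$, $m>d$, and the host does not collide, then
\beq \sup_t\|u\|\ge\frac{2V^2r^*\cos\theta}{(r-r^*)^2} \label{lower}\eeq
\end{enumerate}
\end{theorem}

\pf Suppose first that $m>d$. Let $q_1,\ldots,q_m$ attain the minimum in (\ref{theta}), and place pursuer $j$ at $R(t)q_j$. Let $R=r$ until time $2\tau$, and let $R$ then decrease to zero at the rate $V$. The plan is $r$-clear in frame 1, so the host is at rest at the origin at time $2\tau$.

If $\|X\|=R\cos\theta>0$, choose $j$ with $\angle(X,q_j)\le\theta$. Then
\[ \|X-Rq_j\|^2\le R^2\cos^2\theta-2R^2\cos^2\theta+R^2=R^2\sin^2\theta \]
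Hence $\|X\|=R\cos\theta$ implies a collision whenever $R<r^*$, the case $R=0$ being trivial. Now suppose that $\|X\|<R\cos\theta$ at a time when $R\le r^*$. Since $R$ decreases to zero, equality holds at some later time, and a collision occurs.

If $r\le r^*$, this situation arises at time $2\tau$, which proves item 1. If $r>r^*$, the host must have $\|X\|\ge r^*\cos\theta$ when $R$ reaches $r^*$. It has to cover this distance from rest in the time $(r-r^*)/V$, which gives (\ref{lower}).

If $m\le d$, item 1 concerns only $r=D$. One pursuer waits at distance $D$ until time $2\tau$ and then moves toward the origin at speed $V$. The others stay far away. At time $2\tau+t$ the host has moved by $o(t)$, so the distance is at most $D-Vt+o(t)$, which is less than $D$ for small $t>0$. \eop

For $r<D$, A3 allows a collision at the start. The two theorems together therefore show that $r>r^*(m)$ is necessary and sufficient. They also settle the cost of approaching the threshold. Fix $m>d$ and $r_1\in(D,r^*]$. For $r$ close to $r^*$ we have $\sigma=(r-r^*)\sin\theta/12$, while $J$ and $L$ do not depend on $r$. The bounds (\ref{upper}) and (\ref{lower}) are then both proportional to $V^2/(r-r^*)^2$.

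The controller of Theorem \ref{thm:main} makes discrete choices. The next result shows that this cannot be avoided once there are two pursuers, however early the host reacts. It is an instance of what Lamport called Buridan's principle \cite{lamport}. Other topological obstructions to safe continuous feedback are given in \cite{desa}.

\begin{proposition}\label{prop:cont} Let $p_1,p_2:[0,T]\to\R^d$ be continuous, with $\|p_1(T)-p_2(T)\|<2D$. Let $\Sigma$ be a sphere centered at $p_1(0)$ that has $p_2(0)$ in its exterior. There is no continuous map $X:[0,T]\times\Sigma\to\R^d$ with $X(0,x)=x$ and $\|X(t,x)-p_j(t)\|\ge D$ for all $t$, $x$, and $j=1,2$.
\end{proposition}

\pf Suppose that there is such a map. Define maps from $\Sigma$ to the unit sphere by
\[ f_{j,t}(x)=\frac{X(t,x)-p_j(t)}{\|X(t,x)-p_j(t)\|} \]
At $t=0$, $f_{1,t}$ has degree 1 and $f_{2,t}$ has degree 0. By homotopy invariance, the same is true at $t=T$. If $f_{1,T}(x)=-f_{2,T}(x)$ for some $x$, then $X(T,x)$ lies on the segment from $p_1(T)$ to $p_2(T)$, and so is closer than $D$ to one of its ends. This is excluded. Normalized linear interpolation is then a homotopy from $f_{1,T}$ to $f_{2,T}$, which contradicts their different degrees. \eop

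Consider a sampled-data controller whose control and internal state updates are continuous at all collision-free configurations. Start the host at rest at $x\in\Sigma$, with a fixed internal state. If no $x$ led to a collision, induction over the finitely many samples would make the trajectory continuous in $(t,x)$, contrary to Proposition \ref{prop:cont}. The two pursuers need not be hostile. They may start arbitrarily far from the host, move arbitrarily slowly along fixed trajectories, and stop side by side without touching.

PCCA with a continuous baseline is such a controller. In terms of the predicted accelerations $\bar u_j$, its QP has the constraints
\[ a_{jk}+2(X_j-X_k)^T(\bar u_j-\bar u_k)\ge0 \]
where $a_{jk}$ is continuous in the state \cite{pcca}. When the centers are distinct, $\bar u_j=\kappa X_j$ satisfies all the constraints strictly for large $\kappa$. The cost is a squared distance, so the solution is continuous in the data. Hence PCCA can collide with two non-interacting agents, for any gains, radius margin, and sampling time.

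\section{Examples}\label{sec:examples}
\noindent
The two examples below are worked analytically. The first gives numerical values, and the second shows that the planar threshold does not rely on pursuers being allowed to overlap.

\begin{example} ({\em Size of the margin}) \ Table \ref{tab} lists the threshold in two and three dimensions. The entries for $d=3$ and $m=4,6,12$ use the optimality of the tetrahedral, octahedral, and icosahedral coverings \cite{fejes}. In the plane, the largest $m$ that a reaction radius $r>D$ can accommodate is
\[ \left\lceil\frac{\pi}{\arcsin(D/r)}\right\rceil-1 \]

\begin{table}[htbp]
\centering
\caption{The ratio $r^*(m)/D$.}\label{tab}
\begin{tabular}{c|cccccc}
$m$ & 1 & 2 & 3 & 4 & 6 & 12\\ \hline
$d=2$ & 1 & 1 & 1.155 & 1.414 & 2 & 3.864\\
$d=3$ & 1 & 1 & 1 & 1.061 & 1.225 & 1.647
\end{tabular}
\end{table}

The simulations in \cite{pcca} use $r_0=2$, so $D=4$. For agents of this size, any $r>4$ suffices against two pursuers. Three require $r>8/\sqrt3\approx4.62$, and six require $r>8$. With three pursuers, $V=1$, and $r=5$, the bound (\ref{lower}) shows that every collision-free controller needs accelerations above 31.
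\end{example}

\begin{example} ({\em Pursuers that avoid each other}) \ Let $d=2$, $m\ge3$, and $D\le r<r^*(m)$. Until time $2\tau$, the pursuers wait at the vertices of a regular $m$-gon centered on the host's plan. Its circumradius is slightly below $r^*$, so that it is at least $r$ and the sides have length in $[D,2D)$. The host cannot cross a side shorter than $2D$ without a collision. The pursuers now shrink the polygon until its sides equal $D$.

Suppose that the polygon has $n\ge6$ vertices. The diagonal that skips one vertex has length $2D\cos(\pi/n)<2D$. The host is not in the triangle that it cuts off, because every point of this triangle is closer than $D$ to one of its vertices. The skipped pursuer can therefore leave radially. The others slide along the circumcircle to form a regular $(n-1)$-gon, with all sides remaining in $[D,2D)$, and shrink it again.

Once $n\le5$, a regular polygon with side $D$ has circumradius less than $D$. Every point inside it is then closer than $D$ to a vertex. The host collides, although no two pursuers ever do.
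\end{example}

\section{Conclusions}
\noindent
We determined how late non-communicating agents can react to several speed-limited, non-interacting obstacles. With exact position measurements, non-conflicting plans, and enough acceleration, the threshold is set by the best covering of a sphere by $m$ caps. It is the same for a lone agent and for a fleet of any size, and it depends only on the local number of obstacles. Above the threshold, a controller avoids all collisions involving the fleet and keeps the detours bounded. From two obstacles on, such a controller has to be discontinuous. The best reaction radius under a prescribed acceleration limit remains open, as does the effect of measurement errors, which could make the agents disagree on their discrete choices.

\end{document}
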